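# THE LARGEST RADIUS OF EFFICIENT CONVERGENCE FOR QUADRATIC LEAST SQUARES PROBLEMS WITH SMALL RESIDUAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from a regular solution of a quadratic least squares problem in $i$ unknowns an efficient method may start. Let $B$ bound the inverse normal matrix at the solution, $2M$ the second derivative and $\eta$ the residual, where $4BM\eta<1$. We show that the critical radius is
$$\varrho=\frac{\sqrt{1+\sqrt{1-8B^2M^2\eta^2}}}{2M\sqrt B}.$$
Within any fixed smaller radius, a randomized method lists all regular solutions to accuracy $\varepsilon$ from $O(i\log(i/\varepsilon))$ function values, and a deterministic method does so in polynomial time. For any fixed larger radius, every method needs $\Omega(i^2)$ function values in the worst case for infinitely many $i$, and no polynomial-time method exists if the Exponential Time Hypothesis holds. For nonquadratic maps we obtain a radius that tends to $\varrho$ as the Lipschitz constant of the second derivative tends to zero.

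*2020 Mathematics Subject Classification:* 65K10, 65H10, 65Y20, 68Q17.

*Keywords:* Nonlinear least squares problem, radius of convergence, divided difference, quadratic equations, complexity.

## 1. Introduction

This paper is about the set of initial points from which one can solve
$$\min_{x\in\mathbb R^i}\tfrac12F(x)^TF(x),\tag{1.1}$$
where $F:\mathbb R^i\to\mathbb R^j$, $j\ge i$, is twice continuously differentiable.

Following Potra [12] and Shakhno and Gnatyshyn [15], Argyros and Ren [1] studied the three-point method (TPM)
$$\begin{aligned}x_{n+1}&=x_n-(A_n^TA_n)^{-1}A_n^TF(x_n),\\ A_n&=[x_n,x_{n-1};F]+[x_{n-2},x_n;F]-[x_{n-2},x_{n-1};F].\end{aligned}\tag{1.2}$$
We use integral divided differences and take their center constant $M_0$ equal to $M$. Their Lipschitz hypotheses, imposed on all of $\mathbb R^i$, then become
$$\|F'(x)-F'(y)\|\le2M\|x-y\|,\qquad\|F''(x)-F''(y)\|\le6N\|x-y\|.\tag{1.3}$$
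We call $x^\star$ a *regular solution* if
$$F'(x^\star)^TF(x^\star)=0,\qquad\|(F'(x^\star)^TF'(x^\star))^{-1}\|\le B,\qquad\|F(x^\star)\|\le\eta.\tag{1.4}$$
Here $B,M>0$ and, as in [1], we always assume
$$4BM\eta<1.\tag{1.5}$$
A regular solution is then a strict local minimizer. The case $N=0$ is that of *quadratic* maps, whose components have degree at most two. It includes the example in [1] and the equations of phase retrieval, power flow and distance geometry.

The natural unit of length is $\Delta=1/(2M\sqrt B)$. The radius found in [1] is less than $2\Delta/5$. At zero residual, the sharp radius of the Newton and Gauss–Newton methods is $2\Delta/3$ [3], [17]. At distance $\Delta$ there can already be a false stationary point, as $F(x)=x-x^2/2$ shows. Each convergence radius of this kind describes one method. We ask for the largest radius that the same constants allow to *any* efficient method.

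For quadratic maps the answer is
$$\varrho=\varrho(B,M,\eta)=\Delta\sqrt{1+\sqrt{1-8B^2M^2\eta^2}}.\tag{1.6}$$
This equals $\sqrt2\,\Delta$ at zero residual and exceeds $1.3\,\Delta$ throughout (1.5). Fix $B,M,\eta,r$ and let the dimension grow. Theorems 2.2 and 3.1 give the following worst-case behavior for quadratic maps in a ball of radius $r$ about the initial point.

| | $r<\varrho$ | $r>\varrho$ |
|---|---|---|
| Number of regular solutions | $O(1)$ | $i^{\Omega(\log i)}$ |
| Values of $F$ for a randomized method, at fixed small accuracy | $O(i\log i)$ | $\Omega(i^2)$ |
| Deterministic time, for rational input of length $n$ | polynomial | not $n^{o(\log n)}$, under ETH |

The first two lower bounds are unconditional and hold along an infinite sequence of dimensions. ETH is the Exponential Time Hypothesis [7]. Since $O(i^2)$ values determine a quadratic map, beyond $\varrho$ a good initial point saves at most a constant factor in the worst-case number of values. For $N>0$, Theorem 2.1 gives an explicit radius that tends to $\varrho$ as $N\to0$.

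Among results for general quadratic systems, the closest we know is due to Madani, Kheirandishfard, Lavaei and Atamtürk [11, Theorem 2]. For constraints with independent gradients, their semidefinite program finds a feasible point from within distance $\Delta/2$, with the Jacobian measured at the initial point. Global guarantees are known under further structure, such as random measurements [2] or restricted isometry, for which a sharp landscape threshold is given in [19]. Yudin and Gasnikov [18] prove lower bounds on the number of linearizations used by Gauss–Newton-type methods, but do not address the radius.

At zero residual, regular solutions are at least $2\Delta$ apart. The upper bound on their number therefore also follows from Rankin's packing bound [14], although that argument gives no way to find them. To our knowledge, neither an efficient method reaching (1.6) nor a matching lower bound was known.

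Below, $\|\cdot\|$ is the Euclidean norm or the induced operator norm. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product and $\|\cdot\|_F$ is its norm.

## 2. Local convergence analysis of a branching method

The ball may contain several solutions, so the method must follow several branches. At each point it computes a bounded list of directions, and every regular solution that is not yet close is approached along one of them.

**Theorem 2.1.** *Let $F$ satisfy* (1.3)*, let $x_0\in\mathbb R^i$ and $r>0$, and put*
$$\sigma_r=B^{-1/2}-3Nr^2,\qquad\eta_r=\eta+Nr^3.$$
*Assume:*
$$\sigma_r>0,\qquad4M\eta_r<\sigma_r^2,\qquad r<\varrho(\sigma_r^{-2},M,\eta_r).\tag{2.1}$$
*Then there are constants $C$ and $q\in(0,1)$, depending only on $B,M,N,\eta,r$, and a randomized method that generates at most $C$ sequences with the following property. With probability at least $9/10$, for every regular solution $x^\star$ with $\|x^\star-x_0\|\le r$, one of the sequences $\{z_n\}$ satisfies*
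$$\|z_n-x^\star\|\le Cq^n\qquad(n\ge0).\tag{2.2}$$
*Moreover, the starting points of the sequences are computed from $F(x_0)$, $F'(x_0)$ and at most $C\log(2i)$ matrices $F''(x_0)(v,\cdot)$. Each later step uses one value of $F$ and one of $F'$.*

*Proof.* All constants below depend only on $B,M,N,\eta,r$. No choice made by the method depends on $x^\star$.

**Step 1. Normalization.** Let $P$ be the Taylor polynomial of degree two of $F$ at $x_0$, and let $G$ stand for either $F$ or $P$. By (1.3) and (1.4), $G'$ is $2M$-Lipschitz, $\|G(x^\star)\|\le\eta_r$, and $\|G'(x^\star)v\|\ge\sigma_r\|v\|$.

Replace $G(x)$ by $2M\sigma_r^{-2}G(\sigma_rx/(2M))$. The Lipschitz constant and the lower bound for $G'(x^\star)$ both become $1$. By (2.1), the residual bound $\kappa_0$ and the radius $r_0$ now satisfy
$$\kappa_0<\tfrac12,\qquad r_0^2<1+\sqrt{1-2\kappa_0^2}.$$

We next remove any dependence on $\|F'(x^\star)\|$. Let $J_0=F'(x_0)$. For small $\tau>0$ put
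$$W=I+\tau^2J_0^TJ_0,\qquad\bar x=x_0-\tau^2W^{-1}J_0^TF(x_0).$$
The vector $e=F(x_0)+J_0(x^\star-x_0)$ has norm at most $\kappa_0+r_0^2/2<2$, and
$$x^\star-\bar x=W^{-1}(x^\star-x_0+\tau^2J_0^Te).$$
Hence $\|W^{1/2}(x^\star-\bar x)\|\le r_0+2\tau$.

Choose $Z$ with $(1-\tau)^2I\preceq Z^TWZ\preceq I$, and substitute $x=\bar x+Zy$. The solution has $\|y^\star\|\le(r_0+2\tau)/(1-\tau)$. The Lipschitz constant stays at most $1$, because $\|Z\|\le1$. Also
$$\|J_0v\|\le\|G'(x^\star)v\|+r_0\|v\|\le3\|G'(x^\star)v\|,$$
so $\|W^{1/2}v\|\le(1+3\tau)\|G'(x^\star)v\|$. Together with $\|J_0Z\|\le1/\tau$, this gives
$$\frac{1-\tau}{1+3\tau}\|y\|\le\|G'(x^\star)Zy\|\le(\tau^{-1}+2)\|y\|.$$

Fix $\tau$ small enough and rescale once more. We may then assume that the initial point is $0$, that $G'$ is $1$-Lipschitz, and that
$$\|v\|\le\|G'(x^\star)v\|\le\alpha\|v\|,\qquad\|G(x^\star)\|\le\kappa<\tfrac12,\qquad\|x^\star\|\le R_0,\tag{2.3}$$
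where $\alpha,\kappa,R_0$ are constants and $1\le R_0^2<1+\sqrt{1-2\kappa^2}$. We still have $F'(x^\star)^TF(x^\star)=0$.

There is a constant $\gamma\in(0,1]$ such that
$$1-2\kappa^2-(s-1)^2\ge\gamma\qquad(\tfrac13\le s\le R_0^2),\tag{2.4}$$
because the left side is concave in $s$ and positive at both ends.

**Step 2. The basic estimate.** Fix a point $z$ and write $c=P(z)$, $J=P'(z)$, $Q=P''$. Let $J_l$ and $Q_l$ be the gradient at $z$ and the Hessian of the $l$th component of $P$. For symmetric $X$ define
$$\mathcal S(X)=\sum_lQ_lXQ_l,\qquad H=J^TJ+2\sum_lc_lQ_l,\qquad\ell(X)=2\sum_lQ_lXJ_l-4J^Tc,$$
$$\Psi(X)=\tfrac12\langle X,\mathcal S(X)\rangle-\langle H,X\rangle-\tfrac12\|X\|_F^2-\tfrac12(\operatorname{tr}X-1)^2.$$
The gradient of $\Psi$ is
$$\Gamma(X)=\mathcal S(X)-H-X-(\operatorname{tr}X-1)I.$$
Put $u=x^\star-z$ and $s=\|u\|^2$. We claim that, for every $X\succeq0$,
$$1-2\kappa^2-(s-1)^2\le\ell(X)^Tu+u^TXu+\langle\Gamma(X),uu^T-X\rangle.\tag{2.5}$$

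Let $t=\operatorname{tr}X$, and let $v$ be a centered Gaussian vector with covariance $X$. Taking expectations in $\|v\|^2\le\|P'(x^\star)v\|^2=\|Jv+Q(u,v)\|^2$ gives
$$t\le\langle J^TJ,X\rangle+2u^T\sum_lQ_lXJ_l+u^T\mathcal S(X)u.\tag{2.6}$$

Let $\bar Q=\mathbb E\,Q(v,v)$. For symmetric $A$ we have $\mathbb E(v^TAv)^2=(\operatorname{tr}AX)^2+2\operatorname{tr}(AXAX)$. Thus $\|Q(v,v)\|^2\le\|v\|^4$ yields
$$\|\bar Q\|^2+2\langle X,\mathcal S(X)\rangle\le t^2+2\|X\|_F^2.$$
Combining this with $0\le2\|c+\bar Q/2\|^2$, we obtain
$$-2\|c\|^2\le2c^T\bar Q+\tfrac12t^2+\|X\|_F^2-\langle X,\mathcal S(X)\rangle.\tag{2.7}$$

Finally, put $a=Ju$ and $b=Q(u,u)/2$. Then $\|b\|\le s/2$, $\|c+a+b\|\le\kappa$ and $P'(x^\star)u=a+2b$. By the parallelogram law,
$$\begin{aligned}s\le\|a+2b\|^2&=2\|a+b\|^2+2\|b\|^2-\|a\|^2\\&\le2\kappa^2-2\|c\|^2-4c^T(a+b)+\tfrac12s^2-\|a\|^2\\&=2\kappa^2+\tfrac12s^2-2\|c\|^2-4c^TJu-u^THu.\end{aligned}\tag{2.8}$$

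Add (2.6) and (2.8), and use (2.7) together with $\langle H,X\rangle=\langle J^TJ,X\rangle+2c^T\bar Q$. The result is
$$\begin{aligned}s+t-\tfrac12(s^2+t^2)-2\kappa^2&\le\ell(X)^Tu+\langle\mathcal S(X)-H,uu^T-X\rangle+\|X\|_F^2\\&=\ell(X)^Tu+u^TXu+\langle\Gamma(X),uu^T-X\rangle+(t-1)(s-t).\end{aligned}$$
This proves (2.5), since
$$s+t-\tfrac12(s^2+t^2)-(t-1)(s-t)=1-(s-1)^2+\tfrac12(s-t)^2.$$

**Step 3. A bounded list of directions.** Suppose that $1/3\le s\le R_0^2$, and let
$$\mathcal K=\{X\succeq0:\operatorname{tr}X\le2\}.$$
By (2.3), $\|J\|\le\alpha+2$ and $\|c\|\le2\alpha+2$. We also have $\|\sum_lc_lQ_l\|\le\|c\|$ and
$$\mathcal S(vv^T)=Q(v,\cdot)^TQ(v,\cdot),\qquad\sum_lQ_lvv^TJ_l=Q(v,\cdot)^TJv.\tag{2.9}$$
Hence there is a constant $K\ge(\alpha+2)^2$ that bounds $|\Psi|$, $\|\Gamma\|$ and $\|\ell\|$ on $\mathcal K$.

Let $X,Y\in\mathcal K$ and $D=Y-X$. Then $\langle D,\mathcal S(D)\rangle\ge-2\langle X,\mathcal S(Y)\rangle\ge-8$, $\|D\|_F^2\le8$ and $(\operatorname{tr}D)^2\le4$. Consequently,
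$$\Psi(X+\theta D)\ge\Psi(X)+\theta\langle\Gamma(X),D\rangle-10\theta^2.\tag{2.10}$$

Set $\theta=\gamma/80$, $T=\lceil1280K/\gamma^2\rceil$ and $X_0=0$. For $m=0,\dots,T-1$, find a vector $w_m$ with $1/2\le\|w_m\|\le1$ and
$$\frac{w_m^T\Gamma(X_m)w_m}{\|w_m\|^2}\ge\lambda_{\max}(\Gamma(X_m))-\frac\gamma4.\tag{2.11}$$
Put $Y_m=2w_mw_m^T/\|w_m\|^2$ if this quotient is positive, and $Y_m=0$ otherwise. Then set
$$X_{m+1}=(1-\theta)X_m+\theta Y_m.$$

Summing (2.10) over these steps shows that, for some $m<T$,
$$\langle\Gamma(X_m),Y_m-X_m\rangle\le\frac{2K}{\theta T}+10\theta\le\frac\gamma4.$$
Since $uu^T\in\mathcal K$, (2.11) gives $\langle\Gamma(X_m),uu^T-Y_m\rangle\le\gamma/2$. Hence (2.4) and (2.5) imply
$$\ell(X_m)^Tu+u^TX_mu\ge\gamma/4.$$
One of the two terms is at least $\gamma/8$. If it is the second, then $u^TY_nu\ge\gamma/8$ for some $n<m$, and therefore $|w_n^Tu|\ge\sqrt\gamma/8\ge\gamma/8$.

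Put $\delta=\gamma/(8K)$. In either case the list
$$\mathcal D(z)=\{\ell(X_m)/K,\ w_m,\ -w_m:\ 0\le m<T\}$$
contains a vector $d$ with $\|d\|\le1$ and $d^Tu\ge\delta$. For this vector,
$$\|x^\star-(z+\delta d)\|^2\le\|x^\star-z\|^2-\delta^2.\tag{2.12}$$

Build a tree of depth $\lceil2/\delta^2\rceil$ with root $0$, in which the children of $z$ are the points $z+\delta d$, $d\in\mathcal D(z)$. Its size is bounded by a constant. Provided that (2.11) holds at all nodes within distance $R_0$ of $x^\star$, inequality (2.12) shows that some node satisfies $\|z-x^\star\|^2<1/3$.

**Step 4. Computing the vectors $w_m$.** At a node within distance $R_0$ of $x^\star$, the matrix $A=\Gamma(X_m)+KI$ is positive semidefinite, with largest eigenvalue $\lambda\le2K$. Let $\xi$ be a unit vector whose component along a leading unit eigenvector is $\xi_1\ne0$. If $\lambda>0$, Jensen's inequality gives
$$\frac{\xi^TA^{2h+1}\xi}{\xi^TA^{2h}\xi}\ge(\xi^TA^{2h}\xi)^{1/(2h)}\ge\lambda|\xi_1|^{1/h}\ge\lambda-\frac{2K}{h}\log\frac1{|\xi_1|}.$$
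At every node we take $w_m$ to be a suitable multiple of $A^h\xi$, or $w_m=\xi$ if that vector vanishes.

If $\xi$ is uniform on the sphere, then $\mathbb P(|\xi_1|<\beta/\sqrt i)\le\beta$ for $0<\beta<1$. The whole tree uses a bounded number of starting vectors. Hence some $h=O(\log(2i))$ ensures, with probability at least $9/10$, that (2.11) holds at all the required nodes, simultaneously for all $x^\star$.

The values $P(z)$ and $P'(z)$ require one matrix $Q(v,\cdot)$. By (2.9), the matrices $Q(w_n,\cdot)$ with $n<m$ determine $\mathcal S(X_m)$ and $\ell(X_m)$. Each product $Hw=J^TJw+2Q(w,\cdot)^Tc$ requires one more matrix. In total, $O(\log(2i))$ matrices suffice.

**Step 5. Convergence from a close node.** We show that
$$F(x)^TF'(x)(x-x^\star)\ge\tfrac1{10}\|x-x^\star\|^2\qquad\text{if }\|x-x^\star\|^2\le\tfrac13.\tag{2.13}$$
Let $w=x-x^\star\ne0$, $\rho=\|w\|$, $f=F(x^\star)$, $b=F'(x^\star)w$ and $\beta=\|b\|$. Then $f\perp b$ and $\beta\ge\rho$. Define
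$$g(t)=F''(x^\star+tw)(w,w),\qquad g_0=\int_0^1g(t)\,dt,\qquad g_1=\int_0^1(\tfrac12-t)(g(t)-g_0)\,dt.$$
Taylor's formula gives $F(x)=f+b+g_0/2+g_1$ and $F'(x)w=b+g_0$. Thus
$$F(x)^TF'(x)w=\beta^2+g_0^T(f+\tfrac32b)+\tfrac12\|g_0\|^2+g_1^T(b+g_0).\tag{2.14}$$

Put $y=\|g_0\|/\rho^2\in[0,1]$ and $\zeta=\rho^2/\beta\le1/\sqrt3$. We have
$$\rho^2\|f+\tfrac32b\|\le\beta^2\sqrt{\tfrac14+\tfrac94\zeta^2}\le\beta^2(\tfrac58+\tfrac98\zeta^2).$$
So the sum of the first three terms on the right of (2.14), divided by $\beta^2$, is at least
$$1-y(\tfrac58+\tfrac98\zeta^2)+\tfrac12y^2\zeta^2\ge1-y+\tfrac16y^2\ge\tfrac16+\tfrac23(1-y).$$
The Cauchy–Schwarz inequality gives $\|g_1\|^2\le\rho^4(1-y^2)/12$. The last term of (2.14) is therefore at most
$$\beta^2\zeta(1+\zeta)\sqrt{(1-y)/6}\le\tfrac25\beta^2\sqrt{1-y}$$
in absolute value. Since $\frac16+\frac23a^2-\frac25a\ge\frac16-\frac3{50}>\frac1{10}$ for all real $a$, (2.13) follows.

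In the same ball,
$$\|F'(x)^TF(x)\|=\|F'(x)^T(F(x)-f)+(F'(x)-F'(x^\star))^Tf\|\le K\rho.$$
From every node of the tree, start the iteration
$$z_{n+1}=z_n-\frac1{10K^2}F'(z_n)^TF(z_n).\tag{2.15}$$
For the close node found in Step 3, induction and (2.13) give
$$\|z_{n+1}-x^\star\|^2\le\Big(1-\frac1{100K^2}\Big)\|z_n-x^\star\|^2.$$
Returning to the original variables multiplies errors by at most a constant, since $\|Z\|\le1$. This proves (2.2). $\square$

For quadratic maps the method reaches the full radius (1.6) and needs no derivatives.

**Theorem 2.2.** *Fix $B,M,\eta$ satisfying* (1.5)*, and fix $0<r<\varrho(B,M,\eta)$. There is a constant $C$ such that the following hold for all $i,j$, all quadratic $F$ satisfying* (1.3)*, all $x_0$ and all $0<\varepsilon<1/2$.*

(a) *A randomized method using at most $Ci\log(i/\varepsilon)$ values of $F$ returns at most $C$ points. With probability at least $9/10$, every regular solution within distance $r$ of $x_0$ is within $\varepsilon$ of a returned point. In particular, there are at most $C$ such solutions.*

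(b) *If $x_0$, $\varepsilon$ and the coefficients of $F$ are given as rational numbers, a deterministic algorithm returns such a list in time polynomial in the length of the input.*

*Proof.* Apply Theorem 2.1 with $N=0$. For quadratic $F$ and coordinate vectors $e_l$,
$$F'(x)e_l=\tfrac12\big(F(x+e_l)-F(x-e_l)\big),\qquad F''(x_0)(v,\cdot)=F'(x_0+v)-F'(x_0).$$
Each required matrix therefore costs $O(i)$ values. Since $O(\log(1/\varepsilon))$ steps of (2.15) suffice, (a) follows. The bound on the number of solutions follows by letting $\varepsilon\to0$.

For (b), the scale factors and parameters can be chosen rational, because the inequalities in (2.1) are strict. To obtain a rational $Z$, factor $W=LDL^T$ and take $Z=L^{-T}\widetilde D$, where $\widetilde D$ is a rational diagonal matrix with $(1-\tau)D^{-1/2}\preceq\widetilde D\preceq D^{-1/2}$.

In Step 4, try all $i$ coordinate vectors and keep the best Rayleigh quotient. One of them has $|\xi_1|\ge1/\sqrt i$. Scale $w_m$ by a power of two. The tree is then built by a bounded number of exact rational computations, each of polynomial cost.

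In (2.15), round each iterate to $O(\log(i/\varepsilon))$ binary places, and discard any sequence that leaves the ball of radius $3$ about $0$. Let $q_0$ be the contraction factor. Rounding errors below $(1-q_0)\varepsilon'$, with $\varepsilon'\le1/\sqrt3$, keep a close sequence in the ball of (2.13) and add at most $\varepsilon'$ to its error. Take $\varepsilon'$ to be a small constant multiple of $\varepsilon$. $\square$

**Remark 2.3.** Step 3 is the Frank–Wolfe iteration on semidefinite matrices [6], with the usual stationarity estimate for nonconvex objectives [10]. Step 4 is the power method with a random start [9]. The use of a Frobenius penalty to make a relaxation represent every solution comes from list-decodable regression [8], [13]. The new ingredients are the function $\Psi$ and the estimate (2.5). They show that any approximately stationary point of $\Psi$ is enough, so $\Psi$ never has to be maximized.

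**Remark 2.4.** The constants do not depend on $i$, $j$ or $\|F'(x^\star)\|$. They are large, and we make no claim about practical performance. Once a branch has entered the convergence ball of (TPM), that method can replace (2.15), which gives superlinear convergence at zero residual.

## 3. Optimality of the radius

In this section $x_0=0$. Call $F$ *admissible* if it is quadratic, satisfies (1.3), and (1.1) has global minimizers, all of which are regular solutions of norm at most $r$.

We use the following consequence of ETH [7]: for some $c_0>0$, no deterministic algorithm decides 3-colorability of graphs with $v$ vertices in time $O(2^{c_0v})$.

**Theorem 3.1.** *Fix $B,M,\eta$ satisfying* (1.5)*, and assume $r>\varrho(B,M,\eta)$. Then there are $c>0$ and infinitely many dimensions $i$ for which the following hold with $j=O(i^2)$.*

(a) *Some admissible $F$ has at least $i^{c\log i}$ global minimizers.*

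(b) *Let a randomized method use at most $ci^2$ values of $F$ and return at most $ci^2$ points. There is an admissible $F$ with a unique global minimizer such that, with probability greater than $1/2$, no returned point is within distance $c$ of it.*

*Moreover:*

(c) *Suppose a deterministic algorithm receives an admissible $F$ with rational coefficients and a rational $\varepsilon>0$, and returns a list containing a point within $\varepsilon$ of a global minimizer. If ETH holds, its running time is not $n^{o(\log n)}$, where $n$ is the input length.*

*Proof.* **Step 1. Parameters.** By continuity, we may strengthen the constants slightly so that $B^{-1/2}$, $M$ and $\eta$ are rational and still $r>\varrho$. After rescaling, $B=1$, $2M=1$, and the residual bound is a rational number $\kappa<1/2$.

Choose a rational $R>0$ with $1+\sqrt{1-2\kappa^2}<R^2<r^2$. Then $R^2>3/2$ and $R^4-R^2+2\kappa^2>R^2$. Take a rational $\omega$ slightly above $R^2/3$, a rational $m$ slightly below $R^4/4$, and a large odd prime $p$, so that
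$$2\kappa^2<\omega<m<\frac{R^4}4,\qquad4m-3\omega+2\kappa^2\ge R^2,\qquad3\omega\Big(1-\frac2{p-1}\Big)\ge R^2.\tag{3.1}$$
Define nonnegative numbers $\lambda,\theta,\mu,\mu',\nu$ by
$$\lambda^2=\omega+2\kappa^2,\quad\theta^2=\omega-\kappa^2,\quad\lambda\mu=\omega,\quad\mu^2+\mu'^2=\theta^2,\quad\theta^2+\nu^2=m.\tag{3.2}$$
This is possible because $\lambda^2\theta^2-\omega^2=\kappa^2(\omega-2\kappa^2)\ge0$ and $m>\theta^2$.

**Step 2. Vectors that have rank one in many representations.** Let $k$ be even, $V=\mathbb F_p^k$ and $i=p^{2k}$. Identify $\mathbb R^i$ with the real functions on $V\times V$, and let $\chi(a)=\exp(2\pi\sqrt{-1}\,a/p)$. For $t\in\mathbb F_p\setminus\{0\}$ define a complex matrix, indexed by $V\times V$, by
$$(U_tx)(y,z)=p^{-k/2}\sum_{b\in V}x(y-z,b)\,\chi\big(t\,b\cdot(y+z)\big).$$
By Parseval's identity, $U_t$ preserves inner products.

For each symmetric $k\times k$ matrix $S$ over $\mathbb F_p$, let $u_S(a,b)=p^{-k/2}$ if $b=Sa$, and $u_S(a,b)=0$ otherwise. These are unit vectors, and
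$$u_S^Tu_{S'}=p^{-k}|\ker(S-S')|\le1/p\qquad(S\ne S').\tag{3.3}$$
Also $U_tu_S=\Pi_t:=\psi_t\psi_t^*$, where $\psi_t(y)=p^{-k/2}\chi(t\,y\cdot Sy)$. Thus $\Pi_t$ is an orthogonal projector of rank one.

Let $w\perp u_S$. Substituting $y=z+a$ and $b=Sa+d$ gives
$$(\psi_t^*U_tw)(z)=p^{-k}\chi(-t\,z\cdot Sz)\sum_d\chi(2t\,d\cdot z)\sum_aw(a,Sa+d)\chi(t\,d\cdot a).$$
Therefore
$$\|\Pi_tU_tw\|_F^2=\sum_d\Big|p^{-k/2}\sum_aw(a,Sa+d)\chi(t\,d\cdot a)\Big|^2.$$
The term $d=0$ vanishes. For $d\ne0$, different values of $t$ give different characters of $a$. Bessel's inequality thus yields $\sum_t\|\Pi_tU_tw\|_F^2\le\|w\|^2$. The same calculation, with $\chi(-t\,d\cdot a)$, applies to $(U_tw)\Pi_t$. Writing $W_t=(I-\Pi_t)(U_tw)(I-\Pi_t)$, we conclude that
$$\frac1{p-1}\sum_t\|W_t\|_F^2\ge\Big(1-\frac2{p-1}\Big)\|w\|^2.\tag{3.4}$$

**Step 3. The basic map.** Let $\Lambda(A)$ be the list of $2\times2$ minors of $A$. By the Cauchy–Binet formula,
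$$2\|\Lambda(A)\|^2=\|A\|_F^4-\|AA^*\|_F^2.\tag{3.5}$$
Put $A_t=U_tx$. Let $F_0(x)$ consist of the number $\nu(\|x\|^2-1)$ and the real and imaginary parts of
$$\frac1{\sqrt{p-1}}\Big(\lambda A_t-\mu A_tA_t^*,\ \ \mu'A_tA_t^*,\ \ \sqrt2\,\theta\Lambda(A_t)\Big),\qquad t\ne0.$$
By (3.2) and (3.5), the homogeneous part of degree two of $F_0(x)$ has norm $\sqrt m\,\|x\|^2$.

Let $\rho=\|x\|$. Since $|\langle A_t,A_tA_t^*\rangle|\le\rho^3$,
$$\begin{aligned}\|F_0(x)\|^2&\ge\lambda^2\rho^2-2\omega\rho^3+\theta^2\rho^4+\nu^2(\rho^2-1)^2\\&=\kappa^2+(\rho-1)^2\big(m\rho^2+(m-\omega)(2\rho+1)\big)\ge\kappa^2.\end{aligned}$$
Equality holds at every $u_S$, so each $u_S$ is a global minimizer.

We now differentiate at $u_S$ in a direction $v=\beta u_S+w$, with $w\perp u_S$. Here $\Pi_t(U_tw)\Pi_t=0$. The two diagonal blocks of the derivative of $\lambda A_t-\mu A_tA_t^*$, relative to $\Pi_t$ and $I-\Pi_t$, are $(\lambda-2\mu)\beta\Pi_t$ and $\lambda W_t$. The first diagonal block of the derivative of $\mu'A_tA_t^*$ is $2\mu'\beta\Pi_t$.

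The derivative of $\Lambda$ has norm $\|W_t\|_F$. Indeed, $\Lambda(\Pi_t)=0$ and (3.5) is unitarily invariant, so we may take $\Pi_t=e_1e_1^*$. In that case only the minors containing the first row and column contribute to first order.

By (3.1), (3.2) and (3.4),
$$\begin{aligned}\|F_0'(u_S)v\|^2&\ge\big((\lambda-2\mu)^2+4\mu'^2+4\nu^2\big)\beta^2+\frac{\lambda^2+2\theta^2}{p-1}\sum_t\|W_t\|_F^2\\&\ge(4m-3\omega+2\kappa^2)\beta^2+3\omega\Big(1-\frac2{p-1}\Big)\|w\|^2\ge R^2\|v\|^2.\end{aligned}\tag{3.6}$$

**Step 4. Selecting minimizers.** Write $\hat x=p^{k/2}x$, and let $g_0$ be the list of polynomials
$$\hat x(a,b)^2-\hat x(a,b),\qquad\sum_b\hat x(a,b)-1,\qquad\hat x(a,b)\hat x(a',b')\quad(a\cdot b'\ne a'\cdot b).$$
At a common zero, $\hat x$ is the indicator of the graph of a map $f:V\to V$ with $a\cdot f(a')=a'\cdot f(a)$. Taking $a'$ to be the coordinate vectors shows that $f$ is linear, with a symmetric matrix. The common zeros of $g_0$ are therefore exactly the vectors $u_S$.

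For a list $g$ of quadratic polynomials containing $g_0$, put
$$F(x)=\big(F_0(x/R),\ \delta g(x/R)\big),\tag{3.7}$$
where $\delta>0$. Since $m<R^4/4$, a sufficiently small $\delta$ gives $\|F''(w,w)\|\le\|w\|^2$. By polarization, $F'$ is then $1$-Lipschitz.

If $g$ has a zero, the global minimizers of $\|F\|$ are exactly the points $Ru_S$ with $g(u_S)=0$. They have residual $\kappa$ and norm $R<r$, and they are regular by (3.6). Hence $F$ is admissible.

Taking $g=g_0$ gives $p^{k(k+1)/2}=i^{(k+1)/4}$ global minimizers, with $j=O(i^2)$. This proves (a).

**Step 5. Proof of (b).** Let $g$ consist of $g_0$ and the single polynomial $x^TGx$. Let $\mathbb P_0$ be the standard Gaussian law for $G\in\mathbb R^{i\times i}$. Put $\varphi_S=u_Su_S^T$, and let $\mathbb P_S$ be the standard Gaussian law on the hyperplane $\varphi_S^\perp$.

Under $\mathbb P_S$, the only zero of $g$ is almost surely $u_S$. Fix $\delta$ so that the Lipschitz bound holds whenever $\|G\|_F\le10i$. By Markov's inequality, $F$ is then admissible with $\mathbb P_S$-probability at least $0.99$.

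A value of $F$ reveals at most one linear functional of $G$. Condition on the random choices of the method. After orthogonalizing its queries and adding further ones if necessary, we may assume that it observes
$$y_l=\langle G,E_l\rangle,\qquad l=1,\dots,n=\lfloor ci^2\rfloor,$$
where the $E_l$ are orthonormal and $E_l$ depends only on $y_1,\dots,y_{l-1}$. Define
$$a_l=\langle E_l,\varphi_S\rangle,\qquad\vartheta_S=\sum_la_l^2,\qquad\zeta_S=\sum_la_ly_l.$$
Under $\mathbb P_0$ the $y_l$ are independent standard Gaussians, so $\mathbb E_0\zeta_S^2=\mathbb E_0\vartheta_S$.

Under $\mathbb P_S$, fixed queries would give a Gaussian vector with covariance $I-aa^T$. Adaptive queries give the same successive conditional densities. On $\{\vartheta_S\le1/2\}$, the likelihood ratio of the observations is therefore
$$(1-\vartheta_S)^{-1/2}\exp\Big(-\frac{\zeta_S^2}{2(1-\vartheta_S)}\Big)\ge1-\zeta_S^2.$$
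Let $\mathcal E_S$ be the event that a returned point is within $1/2$ of $Ru_S$. Integrating the last inequality over $\{\vartheta_S\le1/2\}\setminus\mathcal E_S$ and using Markov's inequality gives
$$\mathbb P_S(\mathcal E_S)\le\mathbb P_0(\mathcal E_S)+3\,\mathbb E_0\vartheta_S.\tag{3.8}$$

We average over $S$. Let $\Sigma$ be the average of the rank-one operators $\varphi_S\otimes\varphi_S$. By (3.3),
$$\|\Sigma\|_F^2=i^{-2}\,\mathbb E|\ker D|^4,$$
where $D$ is a uniformly random symmetric matrix over $\mathbb F_p$. Such a matrix vanishes on a given subspace of dimension $d$ with probability $p^{-dk+d(d-1)/2}$. At most $\binom4dp^{dk+d(4-d)}$ quadruples of vectors have rank $d$. Hence
$$\mathbb E|\ker D|^4\le\sum_{d=0}^4\binom4dp^{d(4-d)+d(d-1)/2}\le16p^6.$$
For fixed observations, the average of $\vartheta_S$ is the inner product of $\Sigma$ with an orthogonal projector of rank $n$. It is thus at most $4p^3\sqrt n/i$.

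By (3.3), each returned point is within $1/2$ of at most one point $Ru_S$. The average of the right side of (3.8) is consequently at most
$$np^{-k(k+1)/2}+12p^3\sqrt c.$$
This is below $1/4$ if $c\le(100p^3)^{-2}$ and $k$ is large. Now average over the random choices of the method, and condition on admissibility. Some admissible instance with a unique global minimizer has success probability below $1/2$. Decreasing $c$ to account for the rescaling in Step 1 proves (b).

**Step 6. Proof of (c).** We first make the coefficients rational. Write $F_0(x)=L\,\mathrm{mon}(x)$, where $\mathrm{mon}(x)$ lists the monomials of degree at most two.

The entries of $L^TL$ are the coefficients of $F_0(x)^TF_0(x')$. The parameters enter them only through the rational numbers $\lambda^2$, $\lambda\mu$, $\theta^2$, $\nu^2$ and $p^{-k/2}$. The characters enter only through the sums $\sum_{t\ne0}\chi(ta)$, which are integers. So $L^TL$ is rational and computable in time $i^{O(1)}$.

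Diagonalize this form by rational Gaussian elimination. Each nonzero diagonal entry $a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, by the binary expansion of $ab$. We obtain, in time $i^{O(1)}$, a rational matrix $\widetilde L$ with $\widetilde L^T\widetilde L=L^TL$. Replacing $L$ by $\widetilde L$ changes $F_0$ by a linear isometry and preserves all the properties above.

Given a graph with $v$ vertices, take the least even $k$ with $k(k+1)/2\ge v$. Label the vertices by distinct pairs $(l,h)$ with $1\le l\le h\le k$. Fix a surjection $\pi:\mathbb F_p\to\{1,2,3\}$, and for each color $s$ put
$$Y_{(l,h),s}(x)=\sum_{b:\ \pi(b_h)=s}\hat x(e_l,b).$$
At $u_S$ this equals $1$ if $\pi(S_{lh})=s$, and $0$ otherwise.

Let $g$ consist of $g_0$ and the products $Y_{o,s}Y_{o',s}$, for all edges $\{o,o'\}$ and all colors $s$. Then $g$ has a zero if and only if the graph is 3-colorable. The map (3.7), including a suitable rational $\delta$, can be constructed in time $i^{O(1)}=2^{O(\sqrt v)}$.

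Run the supposed algorithm with $\varepsilon=p^{-k/2}/3$, and stop it after $2^{c_0v/2}$ steps. For each returned point $x$, round $p^{k/2}x/R$ to an integer vector $\hat x$ and test whether it gives a zero of $g$.

If the graph is not 3-colorable, no test succeeds. If it is 3-colorable, then $F$ is admissible. A running time of $n^{o(\log n)}=2^{o(v)}$ would let the algorithm finish for all large $v$, and some test would succeed. This contradicts ETH. $\square$

**Remark 3.2.** The maps $U_t$ are discrete Weyl transforms, and the $\psi_t$ are stabilizer states; see [4]. Quasipolynomial lower bounds under ETH are known for other tensor problems [5]. Truncated likelihood ratios were used for adaptive matrix queries in [16]. The new point here is to use all $p-1$ transforms together. By (3.4), this makes the solutions regular with constants that match (2.5).

**Remark 3.3.** For quadratic $F$, a Jacobian or an integral divided difference can be computed from $2i$ values. Thus Theorem 3.1(b) also gives an $\Omega(i)$ lower bound on the number of such matrices beyond $\varrho$, against $O(\log i)$ inside it.

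Quadratic maps satisfy (1.3) for every $N\ge0$, so the lower bounds hold in each of these larger classes. We do not determine the exact radius for $N>0$, for $4BM\eta\ge1$, or for the subclass $j=i$. The boundary case $r=\varrho$ is also left open.

## 4. Numerical examples

We compare (1.6) with the radius in [1], and then show why branching is needed.

**Example 4.1.** The test problem of [1] is
$$F(x)=(x+1,\ \lambda x^2+x-1)^T,\qquad x^\star=0.$$
Here $B=1/2$, $\eta=\sqrt2$, $M=|\lambda|$ and $N=0$. For $0<|\lambda|<\sqrt2/4$, formula (1.6) gives
$$\varrho=\frac{\sqrt{1+\sqrt{1-4\lambda^2}}}{\sqrt2\,|\lambda|}.$$
At $\lambda=1/4$, the radius guaranteed for (TPM) in [1] is $0.172\ldots$. From the same constants, Theorem 2.2 applies with every radius below $3.863\ldots$.

**Example 4.2.** For $i\ge2$, let $F$ have the components
$$x_l-x_l^2\quad(1\le l\le i),\qquad\sqrt2\,x_lx_h\quad(l<h),\qquad(\|x\|^2-1)/\sqrt2.$$
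Its zeros are $e_1,\dots,e_i$, and $F'(e_l)^TF'(e_l)=3I$. Its part of degree two has norm $\sqrt{3/2}\,\|x\|^2$. We may therefore take $B=1/3$, $M=\sqrt{3/2}$ and $\eta=0$, which gives $\varrho=1$.

All the zeros are at distance $\sqrt{1-1/i}<\varrho$ from the initial point $(1/i,\dots,1/i)$. For quadratic maps, the operator $A_n$ in (1.2) equals the Jacobian at the current iterate. By symmetry, the iterates of (TPM) from this point have equal coordinates as long as they are defined, so they cannot converge to a zero.

Theorem 2.2 applies with $r=\sqrt{1-1/i}$ and finds all $i$ zeros. The example also shows that, for these radii, the constant $C$ must be at least $(1-r^2/\varrho^2)^{-1}$.
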